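\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\CM}{\mathcal{M}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
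\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Ergodicity of Nonsmooth Riemannian Stochastic Approximation\\ from Non-uniform Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study retracted SGD with a constant step size on a compact Riemannian manifold, for a nonsmooth finite-sum loss and with no noise other than the sampling of the data. This Markov chain is discontinuous and admits no minorization on any ball. For piecewise analytic losses we prove, in every dimension, that almost every run whose linearized updates expand most of the time is equidistributed with respect to a stationary density. Neither uniform expansion nor a condition on how the run approaches the kinks is needed. Suppose that the Riemannian Hessian of the mean loss is uniformly negative almost everywhere near the critical set, as curvature forces it to be for $\ell_1$ losses on the sphere. Then, for every small step size and Lipschitz initial density, the law of the iterates converges exponentially fast in total variation, up to a period. Under a spanning condition the limit is unique. Tameness cannot replace piecewise analyticity in the passage from expansion to ergodicity. We construct a semialgebraic loss in dimension three whose update is uniformly expanding, and for which almost every run from an open set spends asymptotically all of its time near three strict local maximizers.
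\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\CM} F(x):=\sum_i p_if_i(x),
\end{equation}
where $\CM$ is a compact Riemannian manifold, the finitely many $f_i$ are the nonsmooth losses of data points or minibatches, and the $p_i>0$ are sampling probabilities. Retracted SGD with step size $\alpha$ draws independent indices $\xi_1,\xi_2,\dots$ with law $(p_i)$ and sets
\begin{equation}\label{eq:sgd}
x_{k+1}=T_{\xi_{k+1}}(x_k),\qquad T_i(x):=\mathcal{R}_x\big(-\alpha\grad f_i(x)\big),
\end{equation}
where $\mathcal R$ is a retraction.

Aspman, Kungurtsev and Roohi Seraji \cite{AKS} study this algorithm for tame losses, building on the Euclidean theory of \cite{DDKL,BP,BHS}. For a constant step size their aim is to show that the chain is ergodic, with a stationary law concentrated near the critical set. They also ask how curvature affects convergence. The ergodic part of \cite{AKS,BHS} rests on a minorization condition, which is verified after adding to the update a perturbation with a positive density. Algorithm \eqref{eq:sgd} has no such perturbation. Each point has finitely many successors and, for small $\alpha$, finitely many predecessors off the kinks, so no ball admits a minorization. Ergodicity can indeed fail: for $f(x)=|x|$ on the line, $x_k$ modulo $\alpha$ never changes. Later work treats the unperturbed chain for smooth separable losses \cite{SZ}, and gives rates and sequential convergence for the subgradient method on semialgebraic functions \cite{LS,CS}. These results do not describe the long-run law of \eqref{eq:sgd}.

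Curvature provides another source of randomness. The loss $|\langle a,x\rangle|$ has zero Euclidean Hessian off its kink, but its Riemannian Hessian on the unit sphere is $-|\langle a,x\rangle|$ times the metric. On average, \eqref{eq:sgd} therefore moves nearby points apart, even next to a minimizer, while the kinks cut sets into pieces and stack them. Does this stretching produce a stationary density?

The answer is known under additional hypotheses. On an interval it is positive for expanding maps \cite{LY} and for random maps that expand on average \cite{Pel}. In higher dimension, cutting can defeat stretching even for uniformly expanding piecewise $C^r$ maps \cite{Tsu3,Buz2}. One then assumes a bound on the complexity of the cuts \cite{Sau,Buz4,Tho,Liv}, or genericity \cite{Cow}. Buzzi \cite{Buz1} and Tsujii \cite{Tsu1,Tsu2} removed these assumptions for uniformly expanding maps that are piecewise analytic in the plane, or piecewise linear. SGD is not uniformly expanding, since an individual update may contract. For non-uniform expansion the basic theorem is due to Alves, Bonatti and Viana \cite{ABV}. It assumes \emph{slow recurrence}, which says that typical orbits approach the singular set neither too often nor too closely. This is hard to verify for an algorithm that is attracted to the kinks.

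\subsection{Contributions}

\paragraph{Structure of the Theoretical Background}
We compactify a piecewise analytic map by recording how a point approaches the cuts. Theorem~\ref{th:gap} shows that an ergodic measure which charges the cuts, and has no negative Lyapunov exponent, loses one full exponent in Ruelle's entropy inequality. From this we deduce that an orbit which mostly expands is exponentially unlikely to be held near the cuts (Proposition~\ref{prop:markov}).

\paragraph{Structure of the Convergence Theory for a Single Run}
Our main result is Theorem~\ref{th:run}. Almost surely, a run is absorbed by a stationary density with positive Lyapunov exponents if and only if it expands most of the time. There is no recurrence, complexity or genericity hypothesis, and no restriction on the dimension. Our expansion condition is stronger than the average condition of \cite{ABV}, but it is necessary for the conclusion.

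\paragraph{Structure of the Convergence Theory for the Law}
Theorem~\ref{th:law} gives exponential convergence in total variation when long blocks of updates expand with high probability. Theorem~\ref{th:curv} derives this from a condition on the Hessian of $F$ alone, whatever the batch size, and gives a criterion for uniqueness.

\paragraph{Observations on the Examples}
The results apply to $\ell_1$ minimization on the sphere with batch size one. Theorem~\ref{th:counter} shows that Theorems~\ref{th:run} and~\ref{th:law} are false for tame losses, and even for semialgebraic ones. Other attraction phenomena at non-minimizers are studied in \cite{LH,Li}.

\paragraph{Paper outline}
Section~\ref{s:back} fixes the setting and Section~\ref{s:sys} presents the dynamical tools. Section~\ref{s:sa} states the convergence results and Section~\ref{s:ex} the examples. The proofs are in the Appendix.

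\section{Background on Piecewise Analytic Losses and Densities on a Manifold}\label{s:back}

A set is \emph{semianalytic} if, near each point of the ambient manifold, it is a finite Boolean combination of sets $\{g>0\}$ with $g$ analytic.

\begin{definition}[Piecewise analytic loss]
A Lipschitz function $f:\CM\to\BR$ is piecewise analytic if finitely many disjoint open semianalytic sets cover $\CM$ up to a null set, and on each of them $f$ agrees with a function that is analytic on a neighborhood of its closure.
\end{definition}

This class contains all functions built from analytic operations, maxima and absolute values, such as the usual losses of ReLU networks. Its members are subanalytic, hence tame in the sense of \cite{AKS}.

\begin{assumption}\label{as:main}
The manifold $\CM$ is compact, connected and real analytic. The metric and the retraction are analytic. Each $f_i$ is piecewise analytic.
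\end{assumption}

We call $\alpha$ \emph{admissible} if, for every $i$, each analytic branch of $T_i$ has an invertible differential on the closure of its piece. All small $\alpha$ are admissible. We always take $x_0$ independent of $(\xi_k)$, with a density for the Riemannian volume. For admissible $\alpha$, every $x_k$ then has a density. The run almost surely avoids the kinks, so the choice of a subgradient or conservative field there is irrelevant.

Let $P$ be the Markov operator on $L^1(\CM)$ that sends the density of $x_k$ to that of $x_{k+1}$. A density $h$ is \emph{stationary} if $Ph=h$. It is \emph{ergodic} if the process $(x_k,\xi_{k+1})$ started from $h$ is ergodic. Distinct ergodic densities have disjoint supports, so there are at most countably many. Put
\[
A_{k,l}:=DT_{\xi_l}(x_{l-1})\cdots DT_{\xi_{k+1}}(x_k).
\]
The \emph{Lyapunov exponents} of an ergodic density are the almost sure exponential growth rates of the singular values of $A_{0,n}$. Finally, $\CZ:=\{x:0\in\partial F(x)\}$ is the Clarke critical set.

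\section{Piecewise Analytic Dynamics}\label{s:sys}

\subsection{Analytic systems and their compactification}

\begin{definition}[Analytic system]
An analytic system in $\BR^d$ consists of a finite alphabet $\CA$ and, for each $a\in\CA$, an open set $U_a$, an analytic diffeomorphism $T_a$ of $U_a$ onto an open subset of $\BR^d$, and a finite set $\CC_a$ of analytic functions on $U_a$ with nowhere dense zero sets. We require that the sets
\[
D_a:=\{z\in U_a: f(z)>0\text{ for all }f\in\CC_a\}
\]
be nonempty and disjoint, have compact closure in $U_a$, and satisfy $T_a(D_a)\subset\overline X$, where $X:=\bigcup_aD_a$. We put $T:=T_a$ on $D_a$.
\end{definition}

Almost every orbit stays in $X$. For a word $w$ of length $n$, let $[w]$ be the set of $z$ with $T^jz\in D_{w_j}$ for $0\le j<n$. The map $T^n$ is injective on $[w]$, and it is an analytic system whose pieces are the nonempty sets $[w]$. We write
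\[
J_n:=|\det DT^n|,\qquad \CL\varphi(y):=\sum_{Tz=y}\frac{\varphi(z)}{J_1(z)},\qquad \varrho(z):=\dist(z,\partial D_a)\quad(z\in D_a).
\]
The set $S:=\bigcup_a\partial D_a$ is compact, semianalytic and of dimension less than $d$. Hence \cite{YC}
\begin{equation}\label{eq:tube}
\vol\{z:\dist(z,S)\le r\}\le Cr\qquad(0<r\le2).
\end{equation}

Call a ball rational if its center and radius are rational. Fix a countable family $\CF$ of analytic functions $g$, each defined on a rational ball $U_g$. We take it to contain the restrictions of $1$ and of the members of the $\CC_a$ to rational balls. We also take it closed under restriction to rational balls, rational linear combinations, and composition with the $T_a^{\pm1}$ on rational balls where the composition is defined. Let $G$ be the set of points whose orbit stays in $X$ and at which no nonzero member of $\CF$ vanishes. It has full measure in $X$, and $T(G)\subset G$.

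Let $\Omega$ be the closure of the image of $G$ under
\[
z\mapsto\Big(z,\ \big(\dist(z,\BR^d\setminus U_g)\sign g(z)\big)_{g\in\CF}\Big),
\]
where a coordinate is zero if $z\notin U_g$. This is a compact metrizable space. A sequence $z_n\in G$ converges to a point $p\in\Omega$ exactly when $z_n$ converges to some $x=x(p)$ in $\BR^d$ and $\sign g(z_n)$ is eventually constant for each $g$ with $x\in U_g$. Such a sequence eventually lies in a single piece $D_{a(p)}$, and $Tz_n$ again converges in $\Omega$. Thus $T$, $DT$ and $\varrho$ extend continuously to $\Omega$, and the letter $a(p)$ defines a partition $\CP$ of $\Omega$ into clopen sets. The construction is a countable version of the real spectrum of real algebraic geometry.

\subsection{Entropy and Markov times}

For an invariant probability measure $\mu$ on $\Omega$, let $\ent(\mu)$ be the entropy of the process of letters $a(T^np)$. If $\mu$ is ergodic, let $\lambda_1\ge\dots\ge\lambda_d$ be the Lyapunov exponents of $DT$. Their sum is $\int\log J_1\,\rd\mu$.

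\begin{theorem}[Entropy gap]\label{th:gap}
Let $\mu$ be ergodic with $\lambda_d\ge0$. Then $\ent(\mu)\le\lambda_1+\dots+\lambda_d$. If moreover $\mu(\varrho=0)>0$, then $\ent(\mu)\le\lambda_1+\dots+\lambda_{d-1}$.
\end{theorem}

\begin{remark}
The sign condition is needed. The map $(x,y)\mapsto(x/2,\,y-\frac x2\sign y)$ on $\{|y|<x<1\}$ realizes all $2^n$ words, although its exponents are $0$ and $-\log2$. Examples of this kind appear in \cite{KR}.
\end{remark}

Now suppose that $\gamma,\kappa\ge1$ satisfy
\begin{equation}\label{eq:ratio}
|\CA|\le e^{\kappa\gamma},\qquad \norm{DT(z)^{-1}}\le e^{\kappa\gamma}\quad(z\in X).
\end{equation}
Let $b$ be the indicator of the set where $\norm{DT^{-1}}>e^{-\gamma}$. The next notion is a variant of the hyperbolic times of \cite{ABV}.

\begin{definition}[Markov time]
Given $\delta_1>0$, an integer $m\ge0$ is a Markov time for $z\in G$ if, for all $0\le i<m$,
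\begin{equation}\label{eq:markov}
\sum_{j=i}^{m-1}b(T^jz)\le\frac{m-i}{4(\kappa+1)}\qquad\text{and}\qquad\varrho(T^iz)\ge\delta_1e^{-\gamma(m-i)/2}.
\end{equation}
The set of such $z$ is denoted by $H_m$.
\end{definition}

If $z\in H_m$ and $T^mz\in H_l$, then $z\in H_{m+l}$.

\begin{proposition}\label{prop:markov}
There is $\varepsilon_0\in(0,\frac1{16(\kappa+1)}]$, depending only on $d$ and $\kappa$, with the following property. For every analytic system satisfying \eqref{eq:ratio}, there are an arbitrarily small $\delta_1>0$ and constants $C,c>0$ such that, for all $n$,
\[
\vol\Big\{z:\ \sum_{j<n}b(T^jz)\le\varepsilon_0n\ \text{ and $z$ has fewer than $n/2$ Markov times in }[1,n]\Big\}\le Ce^{-cn}.
\]
\end{proposition}

\section{Stochastic Approximation on a Manifold}\label{s:sa}

Assumption~\ref{as:main} is in force throughout this section.

\subsection{Constant Stepsize -- A Single Run}

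Split a run into consecutive blocks of $N$ steps, and let
\[
u_{N,\gamma}:=\limsup_{n\to\infty}\frac1n\,\#\big\{j<n:\ \norm{A_{jN,(j+1)N}^{-1}}>e^{-\gamma N}\big\}.
\]
This is the upper frequency of the blocks that fail to stretch every direction by $e^{\gamma N}$.

\begin{definition}[Expanding run]
A run is expanding if $\liminf_{N\to\infty}u_{N,\gamma}=0$ for some $\gamma>0$.
\end{definition}

\begin{theorem}[Equidistribution]\label{th:run}
Let $\alpha$ be admissible. Almost surely, the following are equivalent:
\begin{enumerate}
\item the run is expanding;
\item the run enters $\{h>0\}$ for an ergodic stationary density $h$ whose Lyapunov exponents are all positive.
\end{enumerate}
When they hold, $\frac1n\sum_{k<n}\delta_{x_k}$ almost surely converges weakly to the law with density $h$.
\end{theorem}

A single loss is allowed, so the deterministic subgradient method is included. The proofs of Theorems~\ref{th:run} and~\ref{th:law} do not use the gradient structure. They apply to any finite family of piecewise analytic maps whose branches are local diffeomorphisms up to the boundary.

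\subsection{Constant Stepsize -- The Law of the Iterates}

\begin{theorem}[Exponential ergodicity]\label{th:law}
Let $\alpha$ be admissible, and suppose that for some $\gamma>0$
\begin{equation}\label{eq:avg}
\lim_{N\to\infty}\ \esssup_{x\in\CM}\ \BP\big(\norm{A_{0,N}^{-1}}>e^{-\gamma N}\mid x_0=x\big)=0.
\end{equation}
Then almost every run is expanding. There are densities $h_1,\dots,h_r$ with disjoint supports, a permutation $\sigma$ with $Ph_j=h_{\sigma(j)}$, and bounded linear functionals $e_j$ on $L^1(\CM)$ such that
\[
\Big\lVert P^n\varphi-\sum_{j=1}^re_j(\varphi)\,h_{\sigma^n(j)}\Big\rVert_{1}\longrightarrow0
\]
for every density $\varphi$. There is $\theta>0$ such that the left side is $O(e^{-\theta n})$ whenever $\varphi$ is Lipschitz.
\end{theorem}

\begin{theorem}[Ergodicity from the Hessian of the mean loss]\label{th:curv}
Suppose that $\Hess F(v,v)\le-c\norm v^2$ almost everywhere on a neighborhood of $\CZ$, for some $c>0$.
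\begin{enumerate}
\item Condition \eqref{eq:avg} holds for every sufficiently small $\alpha$.
\item For every neighborhood $U$ of $\CZ$, the mass outside $U$ of the stationary densities tends to zero uniformly as $\alpha\to0$.
\item Suppose also that for every $x$ and every nonzero $v\in T_x\CM$, some $f_i$ is analytic near $x$, has negative definite Hessian at $x$, and satisfies $\langle\grad f_i(x),v\rangle>0$. Then, for every sufficiently small $\alpha$, we have $r=1$ and $h_1>0$ almost everywhere.
\end{enumerate}
\end{theorem}

\section{Examples}\label{s:ex}

\subsection{$\ell_1$ Minimization on the Sphere}

Let $A\in\BR^{m\times n}$, $n\ge2$, have rows $a_i$. Minimizing $\norm{Ax}_1$ over the unit sphere is a standard formulation of robust hyperplane recovery and of orthogonal dictionary learning; see \cite{LCD}. Take $f_i(x)=|\langle a_i,x\rangle|$ and $p_i=1/m$, with any analytic retraction.

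\begin{corollary}
If $A$ has rank $n$, the conclusions of Theorem~\ref{th:law} hold for all small $\alpha$. Every Lyapunov exponent of an ergodic stationary density $h$ equals $\alpha\int Fh+O(\alpha^2)$. If in addition $A^TA=I$, $m\ge2n-1$ and any $n$ rows are independent, then for all small $\alpha$ the stationary density is unique and attracts every Lipschitz density exponentially fast in total variation.
\end{corollary}

\begin{proof}
Off the kink, $\Hess f_i(v,v)=-f_i(x)\norm v^2$. Since $\min F>0$, Theorem~\ref{th:curv} applies. By \eqref{eq:metric} below, $\norm{DT_i(x)v}=(1+\alpha f_i(x)+O(\alpha^2))\norm v$, which gives the exponents. For the last claim let $v\perp x$ be nonzero. Then $\sum_i\langle a_i,x\rangle\langle a_i,v\rangle=0$, and at most $2n-2$ terms vanish. Hence some term is positive, and its index satisfies the condition of Theorem~\ref{th:curv}(3).
\end{proof}

\subsection{Sparse PCA}

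For one component, the sparse PCA objective of \cite{AKS} is $F(x)=-\norm{Ax}^2+\rho\norm x_1$ on the sphere. Almost everywhere,
\[
\Hess F(v,v)=-2\norm{Av}^2+\big(2\norm{Ax}^2-\rho\norm x_1\big)\norm v^2.
\]
Parts 1 and 2 of Theorem~\ref{th:curv} therefore apply in the strongly regularized regime $\rho>2\norm A^2$, for any unbiased sampling of the rows. The sampled losses may have indefinite Hessians.

\subsection{A Tame Loss for which Expansion Is Not Enough}

\begin{theorem}\label{th:counter}
On a flat three-dimensional torus there is a Lipschitz semialgebraic function $f$, with $\Hess f\preceq-\frac1{20}I$ almost everywhere, that has the following property. There are strict local maximizers $o_0,o_1,o_2$ of $f$ and a nonempty open set such that, for almost every $x_0$ in this set, the iterates $x_{k+1}=x_k-\nabla f(x_k)$ satisfy
\[
\frac1n\sum_{k<n}\delta_{x_k}\longrightarrow\frac13(\delta_{o_0}+\delta_{o_1}+\delta_{o_2}).
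\]
\end{theorem}

Here every step stretches every direction by at least $21/20$, yet the conclusions of Theorems~\ref{th:run} and~\ref{th:law} fail. Compressing a set by cutting and stacking is Tsujii's idea \cite{Tsu3}. His example prescribes the map on an infinite sequence of shrinking regions, which a tame function cannot do. In ours, two small coordinates act as a clock and generate the shrinking scales through one rational function.

\section{Discussion and Conclusions}

For piecewise analytic losses, expansion can take the place of the noise added in \cite{AKS,BHS}. On the sphere the curvature of the constraint supplies this expansion. The relevant class of losses is narrower than the tame class: our proof uses that the ring of analytic germs is Noetherian, and Theorem~\ref{th:counter} shows that o-minimality is no substitute.

The results have three limitations. They do not cover runs with a negative Lyapunov exponent, such as runs near a nondegenerate smooth minimizer. They require an initial density. Finally, the rate $\theta$ comes from compactness arguments, and we do not know how it depends on $\alpha$.

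\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{th:gap}}

We attach to each $p\in\Omega$ a point $y(p)$ of a finite-dimensional manifold that nearly determines the letter $a(p)$. We then run Ruelle's covering argument \cite{Rue} on that manifold, using only the directions in which $y$ actually varies. Call $\mu$ \emph{singular} if $\mu(\varrho=0)>0$. Let $\chi$ be $\lambda_1+\dots+\lambda_{d-1}$ in the singular case and $\lambda_1+\dots+\lambda_d$ otherwise. Fix $\varepsilon\in(0,1/4)$.

Let $p$ be the limit of $z_n\in G$, and put $x=x(p)$. Write $\CO$ for the Noetherian local ring of analytic germs at $x$, $\fm$ for its maximal ideal, and $\fV$ for the module of germs of analytic vector fields. We use three standard facts \cite{Mat,Nar}.
\begin{itemize}
\item (Krull) Every ideal satisfies $I=\bigcap_k(I+\fm^k)$.
\item (Artin--Rees) For finitely generated modules $N\subset N'$ and every $c$, there is $k$ with $N\cap\fm^kN'\subset\fm^cN$.
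\item (Oka) The sheaf of relations among finitely many vectors of analytic functions is locally finitely generated.
\end{itemize}

\paragraph{Step 1: invariant ideals.}
Let $\CF_x$ be the set of nonzero germs at $x$ of members of $\CF$. For $g,g'\in\CF_x$ and rational $q$, the sign of $(g-qg')(z_n)$ is eventually constant. Hence $g(z_n)/g'(z_n)$ has a limit in $[-\infty,\infty]$, and this limit is a Borel function of $p$. Write $g\ll g'$ if it is zero.

There is no infinite chain $g_1\ll g_2\ll\cdots$. Indeed, some $g_{l+1}$ would lie in the ideal $(g_1,\dots,g_l)$, which forces $g_{l+1}(z_n)=O(|g_l(z_n)|)$. We may therefore define an ordinal rank by
\[
\rk_p(g):=\sup\{\rk_p(g')+1:\ g\ll g'\}.
\]
Two germs have equal rank exactly when their ratio has a finite nonzero limit. The rank is zero exactly when $g(x)\ne0$. A Borel well-founded relation on a standard Borel space has countable height \cite[Theorem 31.1]{Kec}. Applied to the pairs $(p,g)$, this shows that only countably many ranks occur over all of $\Omega$. The level sets of $p\mapsto\rk_p(g)$ are Borel, by transfinite induction.

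Choose finitely many ordinals $\beta_i$ such that the set
\[
\Omega_\varepsilon:=\{p:\ \text{the rank of each }f\in\CC_{a(p)}\text{ is one of the }\beta_i\}
\]
has measure at least $1-\varepsilon$, and each $\beta_i$ occurs with positive probability. If $\varrho(p)=0$, some $f\in\CC_{a(p)}$ vanishes at $x(p)$. So in the singular case we can, and do, take $\beta_1>0$. Composition with $T_{a(p)}$ is a rank-preserving bijection from $\CF_{x(Tp)}$ to $\CF_{x(p)}$. By ergodicity, every $\beta_i$ is almost surely the rank of some germ.

Let $I_i=I_i(p)$ be the ideal generated by the germs in $\CF_x$ of rank at least $\beta_i$. Choose $g_{i0}\in\CF_x$ of rank $\beta_i$ with $g_{i0}(z_n)>0$ for large $n$. Then
\[
\omega_i(g):=\lim_n g(z_n)/g_{i0}(z_n)
\]
exists for all $g\in I_i$. It is a nonzero linear functional with $\omega_i(fg)=f(x)\omega_i(g)$ for $f\in\CO$, and $p$ determines it up to a positive factor. Put
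\[
\fg:=\{v\in\fV:\ vI_i\subset I_i\text{ for all }i\}.
\]
The map $T_{a(p)}$ carries $I_i$, the ray of $\omega_i$, and the module $\fg$ at $p$ to the same objects at $Tp$.

Each $I_i$ is generated by a finite list $(g_{ij})_{j\ge0}$ of members of $\CF$ beginning with $g_{i0}$. There are countably many such lists. For given lists, Oka's theorem lets us cover their common domain by countably many balls, on each of which finitely many vector fields generate the corresponding module $\fg$ at every point. A \emph{label} consists of the lists, one such ball, and its generating fields. We enumerate the labels and give $p$ the first one that describes its ideals.

For a fixed label, each condition on $p$ used below amounts to countably many conditions of linear algebra on the jets of these generators at $x(p)$ and on the numbers $\omega_i(g_{ij})$. For membership in an ideal this follows from Krull's theorem. All sets and maps below are therefore Borel.

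\paragraph{Step 2: a finite-dimensional factor.}
For each $p$ there are integers $1\le c\le k$ such that
\begin{itemize}
\item[(A)] $\omega_i$ vanishes on $I_i\cap\fm^c$ for each $i$;
\item[(B)] every $v\in\fV$ with $vI_i\subset I_i+\fm^{k+1}$ for all $i$ belongs to $\fg+\fm^c\fV$.
\end{itemize}
For (A), apply Artin--Rees to $I_i\subset\CO$. For (B), apply it to the image of the $\CO$-linear map $v\mapsto(vg_{ij}\bmod I_i)_{i,j}$, whose kernel is $\fg$. Both conditions are $T$-invariant. Hence one pair $(c,k)$ works almost surely, and we may enlarge $k$ freely.

Let $\mathcal J$ be the space of polynomials of degree at most $k$, and let $j^k:\CO\to\mathcal J$ take the Taylor polynomial centered at $x$. By (A), $\omega_i$ descends to $W_i:=j^kI_i$. Let $\mathsf F(p)$ be the tuple of half-spaces $\{g\in W_i:\omega_i(g)\ge0\}$. Such a half-space is given by a subspace of $\mathcal J$ and a unit vector in it. The tuples thus form a finite union $\mathbb F$ of compact algebraic manifolds. Set
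\[
y(p):=(x(p),\mathsf F(p))\in Y:=\BR^d\times\mathbb F\subset\BR^D.
\]
A local diffeomorphism $\psi$ lifts to a smooth map $\hat\psi$ on $Y$, which acts on jets of functions by $g\mapsto g\circ\psi^{-1}$. We have $y(Tp)=\hat T_{a(p)}y(p)$.

Call a letter $a$ \emph{compatible} with $y(p)$ if $x\in U_a$ and, for each $f\in\CC_a$, there is $i$ with $j^kf\in W_i$ and $\omega_i(j^kf)>0$. On $\Omega_\varepsilon$ the letter $a(p)$ is compatible. Suppose that $a$ is compatible for infinitely many $k$. By Krull's theorem, each $f\in\CC_a$ then lies in some $I_i$ with $\omega_i(f)>0$. Thus $z_n\in D_a$ for large $n$, and $a=a(p)$. We can therefore fix $k$ so large that $y(p)$ determines $a(p)$ with probability at least $1-2\varepsilon$. Writing $H_2$ for the binary entropy, Fano's inequality gives
\begin{equation}\label{eq:fano}
H(\CP\mid y)\le H_2(2\varepsilon)+2\varepsilon\log|\CA|.
\end{equation}

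The Lie group $\mathsf G$ of $k$-jets of diffeomorphisms fixing $0$ acts semialgebraically on $\mathbb F$. Each orbit is semialgebraic and homogeneous, so it is open in its closure and is an embedded submanifold. The orbit of $\mathsf F(p)$ is $T$-invariant. For each set in a countable base of $\mathbb F$, the probability that this orbit meets it is zero or one. The closure of the orbit, and hence the orbit itself, is therefore almost surely constant. From now on we discard the null set on which any of these almost sure properties fails.

\paragraph{Step 3: the directions in which $y$ varies.}
For $v\in\fV$, let $\hat v\in T_{y(p)}Y$ be the velocity at $y(p)$ of the lifted flow of $v$. It depends linearly on the $k$-jet of $v$. Put $E_p:=\{\hat v:v\in\fg\}$. Then $D\hat T_{a(p)}E_p=E_{Tp}$.

\begin{lemma}\label{lem:secant}
Suppose that the $p_l$ have the same label as $p$, and that $t_l:=|y(p_l)-y(p)|$ is positive and tends to zero. Then every limit point of $(y(p_l)-y(p))/t_l$ belongs to $E_p$.
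\end{lemma}

\begin{proof}
The group $\mathsf G$ submerses onto the common orbit. Hence there are polynomial maps $\psi_l$ of degree at most $k$ with $\hat\psi_l\,y(p)=y(p_l)$ and $\psi_l-\mathrm{id}=O(t_l)$. Along a further subsequence, $(\psi_l-\mathrm{id})/t_l$ converges to a vector field $v$, and the limit point in question is $\hat v$.

The same functions $g_{ij}$ belong to $I_i(p_l)$ and to $I_i(p)$. So $j^k(g_{ij}\circ\psi_l-g_{ij})\in W_i$. Dividing by $t_l$ and passing to the limit gives $vg_{ij}\in I_i+\fm^{k+1}$. By (B), $v=v'+v''$ with $v'\in\fg$ and $v''\in\fm^c\fV$. Now $v''(x)=0$, and
\[
v''I_i\subset(I_i+\fm^{k+1})\cap\fm^c=(I_i\cap\fm^c)+\fm^{k+1}.
\]
By (A), the derivation of $\mathcal J$ induced by $v''$ maps $W_i$ into $\ker\omega_i$. Its flow fixes $\mathsf F(p)$. Thus $v$ and $v'$ have the same lift, which lies in $E_p$.
\end{proof}

Let $\fg^r$ be the span of the germs of $r$-vector fields $v_1\wedge\dots\wedge v_r$ with $v_1,\dots,v_r\in\fg$. It is a submodule of $\CO\otimes\bigwedge^r\BR^d$.

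\begin{lemma}\label{lem:wedge}
For each $r\ge1$ there is a linear surjection $\Theta_p:\fg^r\to\bigwedge^rE_p$ with
\[
\Theta_p(v_1\wedge\dots\wedge v_r)=\hat v_1\wedge\dots\wedge\hat v_r.
\]
For some $m$, $\Theta_p(w)$ depends only on $j^mw$. In particular, $\dim E_p\le d$. If $\mu$ is singular, every $w\in\fg^d$ vanishes at $x$.
\end{lemma}

\begin{proof}
Let $u$ be the vector of all ratios $g_{ij}/g_{i0}$. For $v\in\fg$, the quotient rule shows that
\[
\ell(v):=\lim_n\big(v(z_n),\,Du(z_n)v(z_n)\big)=\Big(v(x),\ \big(\omega_i(vg_{ij})-\omega_i(g_{ij})\,\omega_i(vg_{i0})\big)_{i,j}\Big).
\]
Suppose that $\ell(v)=0$. Then $v(x)=0$, and the Leibniz rule gives $\omega_i(vg)=\omega_i(vg_{i0})\,\omega_i(g)$ for all $g\in I_i$. The flow of $v$ thus preserves $W_i$ and multiplies $\omega_i$ by a positive number, so $\hat v=0$.

It follows that $\hat v$ is a linear function of $\ell(v)$. Hence there are linear maps $B_n:\BR^d\to T_{y(p)}Y$ with $\hat v=\lim_nB_nv(z_n)$ for every $v\in\fg$. Define $\Theta_p(w):=\lim_n(\bigwedge^rB_n)w(z_n)$. This map has the stated values and vanishes on $\fm\fg^r$. By Artin--Rees it depends only on a finite jet.

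Finally, suppose that some $w\in\fg^d$ has $w(x)\ne0$. Then $\fg$ contains a frame, so $\fg=\fV$ and $I_1$ is stable under all partial derivatives. A nonzero ideal with this property contains a unit. This is impossible when $\beta_1>0$.
\end{proof}

Push-forward by $T$ defines a bounded linear cocycle on $m$-jets of $r$-vector fields. It is block triangular with respect to the degree. On homogeneous fields of degree $j$, the diagonal block of its $N$th iterate has norm at most
\[
C\,\norm{\textstyle\bigwedge^rDT^N}\,\norm{(DT^N)^{-1}}^j.
\]
The top exponent of a block triangular cocycle is the largest top exponent of its diagonal blocks. Indeed, it is the infimum over $N$ of $\frac1N$ times the mean logarithmic norm of the $N$th iterate. For fixed $N$, a constant diagonal change of basis makes the off-diagonal blocks arbitrarily small.

In our case the top exponent is therefore at most $\max_j(\lambda_1+\dots+\lambda_r-j\lambda_d)$. Since $\lambda_d\ge0$, this is at most $\chi$, unless $r=d$ and $\mu$ is singular. In that case we restrict the cocycle to jets that vanish at the base point, as Lemma~\ref{lem:wedge} allows. Then $j\ge1$, and the bound is again $\chi$.

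\paragraph{Step 4: counting.}
Let $\Lambda\ge1$ be a Lipschitz constant for every $\hat T_a$ on $\overline{D_a}\times\mathbb F$, and fix $\eta>0$. Choose $m$, $C$ and a set $K\subset\Omega$ with $\mu(K)\ge1-\eta$ such that only finitely many labels occur on $K$ and, for $p\in K$ and $1\le r\le d$:
\begin{itemize}
\item $|\Theta_p(w)|\le C|j^mw|$ for all $w\in\fg^r$;
\item each $\zeta\in\bigwedge^rE_p$ equals $\Theta_p(w)$ for some $w$ with $|j^mw|\le C|\zeta|$.
\end{itemize}
We have $\Theta_{T^Np}(T^N_*w)=(\bigwedge^rD\hat T^N)\Theta_p(w)$. By Step 3 and the subadditive ergodic theorem, for all large $N$ there is $K_N\subset K\cap T^{-N}K$ with $\mu(K_N)\ge1-3\eta$ on which
\begin{equation}\label{eq:growth}
\max_{r\ge0}\big\lVert\textstyle\bigwedge^r(D\hat T^N|_{E_p})\big\rVert\le e^{N(\chi+\eta)}.
\end{equation}

Let $\CP^N$ be the partition by the first $N$ letters. Let $\CQ$ be the partition by the dyadic cube of side $\delta$ in $\BR^D$ that contains $y(p)$. Let $\mathcal S$ be the finite partition that separates the labels occurring on $K$ and groups all other labels together. The chain rule for entropy gives
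\begin{equation}\label{eq:chain}
N\ent(\mu)\le H(\CP^N\vee T^{-N}\CQ\mid\CQ)\le H(\CP^N\mid\CQ)+H(\mathcal S)+H(T^{-N}\CQ\mid\CQ\vee\CP^N\vee\mathcal S).
\end{equation}
As $\delta\to0$, the first term on the right tends to $H(\CP^N\mid y)$. This is at most $NH(\CP\mid y)$, because $y$ and the first $j$ letters determine $y\circ T^j$.

Every atom of $\CQ\vee\CP^N\vee\mathcal S$ meets at most $(C_1\Lambda^N)^D$ atoms of $T^{-N}\CQ$, where $C_1$ depends only on $D$. Now fix $p\in K_N$ and let $p'$ range over its atom. By Lemma~\ref{lem:secant}, $y(p')-y(p)$ is within $o(\delta)$ of the ball of radius $\sqrt D\delta$ in $E_p$. So for small $\delta$, $y(T^Np')-y(T^Np)$ is within $\delta$ of the image of that ball under $D\hat T^N$. Let $s_i$ be the singular values of $D\hat T^N|_{E_p}$. The $\delta$-neighborhood of this ellipsoid meets at most $C_1\prod_i\max(1,s_i)$ cubes, which by \eqref{eq:growth} is at most $C_1e^{N(\chi+\eta)}$.

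By Fatou's lemma, the atoms that satisfy this better bound have total measure at least $1-3\eta-o(1)$ as $\delta\to0$. Thus \eqref{eq:chain} yields
\[
N\ent(\mu)\le NH(\CP\mid y)+H(\mathcal S)+\log C_1+N(\chi+\eta)+3\eta D\log(C_1\Lambda^N).
\]
Divide by $N$ and let $N\to\infty$. Then let $\eta\to0$, noting that $D$ and $\Lambda$ do not depend on $\eta$. We obtain $\ent(\mu)\le\chi+H(\CP\mid y)$. Since $\varepsilon$ in \eqref{eq:fano} is arbitrary, the theorem follows. \qed

\subsection{Proof of Proposition \ref{prop:markov}}

Put $\Gamma:=(\kappa+1)\gamma$, so that $\norm{DT^{-1}}\le e^{-\gamma+\Gamma b}$. By compactness there is $\delta_0\in(0,1]$ with two properties. First, $\log|\det DT_a|$ is Lipschitz on the $\delta_0$-neighborhood of $D_a$. Second, for $z\in D_a$, the map $T_a^{-1}$ is defined on $B(Tz,\delta_0)$ and has Lipschitz constant at most $e^{-3\gamma/4+\Gamma b(z)}$ there.

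\begin{lemma}\label{lem:pull}
Let $z\in G$, $\delta\le\delta_0$ and $B\ge0$. Suppose that $\Gamma\sum_{j=i}^{m-1}b(T^jz)\le B+\gamma(m-i)/4$ for all $i<m$. Then the inverse branches along the orbit of $z$ are defined on the open ball of radius $\delta e^{-B}$ about $T^mz$. The branch from time $m$ to time $i$ has Lipschitz constant at most $e^{B-\gamma(m-i)/2}$. The Jacobian of the branch to time $0$ is within a fixed factor of $1/J_m(z)$.
\end{lemma}

\begin{proof}
Use downward induction on $i$. The image at time $i$ lies within $\delta e^{-\gamma(m-i)/2}\le\delta_0$ of $T^iz$. So the next inverse is defined, and the Lipschitz constants multiply to at most the stated bound. These radii are summable, which bounds the distortion of the Jacobian.
\end{proof}

Choose $\tau\in(0,1/2)$ with $H_2(\tau)+\kappa\tau\le1/4$, and set
\[
K_0:=2(\kappa+1)\big((d+1)\kappa+1\big),\qquad\eta:=\frac{\gamma\tau}{128},\qquad\varepsilon_0:=\min\Big\{\frac{\tau}{128K_0},\frac1{16(\kappa+1)}\Big\}.
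\]
We penalize the steps that do not expand by using the potential $\phi:=-\log J_1-K_0\gamma b$. It is upper semicontinuous on $\Omega$. Write $\phi_n:=\sum_{j<n}\phi\circ T^j$.

\paragraph{Step 1: the total weight of words.}
We claim that every invariant $\mu$ satisfies
\begin{equation}\label{eq:press}
\ent(\mu)+\int\phi\,\rd\mu+\frac\gamma2\,\mu(\varrho=0)\le0.
\end{equation}
By ergodic decomposition we may assume that $\mu$ is ergodic. If $\int b\,\rd\mu\le\frac1{2(\kappa+1)}$, then $\lambda_d\ge\gamma-\Gamma\int b\,\rd\mu\ge\gamma/2$, and \eqref{eq:press} follows from Theorem~\ref{th:gap}. Otherwise it follows from $\ent(\mu)\le\kappa\gamma$, from $-\log J_1\le d\kappa\gamma$, and from the choice of $K_0$.

For a bounded upper semicontinuous $\psi$ on $\Omega$, we have the variational inequality
\[
\limsup_{n\to\infty}\frac1n\log\sum_{|w|=n}\ \sup_{[w]\cap G}\exp\sum_{j<n}\psi\circ T^j\le\sup_\mu\Big(\ent(\mu)+\int\psi\,\rd\mu\Big).
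\]
This is Misiurewicz's argument \cite[proof of Theorem 9.10]{Wal}. One places the corresponding weight on one nearly maximizing point of each cylinder, averages along orbits, and takes a weak limit. The passage to the limit is valid because $\CP$ is clopen and $\psi$ is upper semicontinuous.

Apply it to $\psi=\phi+\frac\gamma2\one_{\{\varrho\le\delta\}}$. The functions $\mu\mapsto\ent(\mu)+\int\psi\,\rd\mu$ are upper semicontinuous on a compact set. As $\delta\downarrow0$ they decrease to the left side of \eqref{eq:press}. So for some $\delta\le\delta_0$ their supremum is less than $\eta$. With $N_n(z):=\#\{j<n:\varrho(T^jz)\le\delta\}$, we get
\begin{equation}\label{eq:total}
\sum_{|w|=n}\ \sup_{[w]\cap G}e^{\phi_n+\gamma N_n/2}\le Ce^{\eta n}.
\end{equation}

\paragraph{Step 2: words that start close to the cuts.}
Next we prove a form of the small boundary pressure condition of \cite{BPS}:
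\begin{equation}\label{eq:bdry}
\sum_{|w|=l}\sup\big\{e^{\phi_l(z)}:\ z\in[w]\cap G,\ \varrho(z)\le e^{-\gamma l/2}\big\}\le Ce^{-\gamma\tau l/4}.
\end{equation}
For each contributing word choose $z_w$ attaining at least half of the supremum. By \eqref{eq:total}, the words with $N_l(z_w)>\tau l$ contribute at most $Ce^{\eta l-\gamma\tau l/2}$.

For the other words apply Lemma~\ref{lem:pull} at $z_w$, with $m=l$ and $B=\Gamma\sum_{j<l}b(T^jz_w)$. Let $V_w$ be the image of the ball at time $0$. Since $K_0\gamma\ge d\Gamma$, we have $e^{\phi_l(z_w)}\le C\vol V_w$. Moreover, $V_w$ lies within $2e^{-\gamma l/2}$ of $S$.

To bound the overlaps, take $z\in V_w$ and define $z^0=z$ and $z^{j+1}=T_{w_j}z^j$. Then $|z^j-T^jz_w|<\delta$. Whenever $\varrho(T^jz_w)>\delta$, it follows that $z^j\in D_{w_j}$, so $z^j$ determines $w_j$. Hence $w$ is determined by $z$, by the at most $\tau l$ remaining times, and by the letters at those times. A point therefore lies in at most $e^{l(H_2(\tau)+\tau\kappa\gamma)}\le e^{\gamma l/4}$ of the sets $V_w$. By \eqref{eq:tube}, these words contribute at most $Ce^{-\gamma l/4}$. This proves \eqref{eq:bdry}.

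\paragraph{Step 3: counting Markov times.}
Take a large integer $l_0$, put $\delta_1:=e^{-\gamma l_0/2}\le\delta_0$, and write $n':=n+l_0$. Let $z\in G$ belong to the set in the proposition.

At most $n/4$ times $m\in[1,n]$ violate the first condition of \eqref{eq:markov}. To see this, take the largest such $m$ and an index $i$ for which the condition fails, and repeat among the times up to $i$. The resulting intervals $(i,m]$ are disjoint and cover all violating times. Their total length is at most $4(\kappa+1)\varepsilon_0n\le n/4$.

So at least $n/4$ times violate the second condition. Each lies in an integer interval $[i,i+l)\subset[0,n')$ with $l\ge l_0$ and $\varrho(T^iz)\le e^{-\gamma l/2}$, namely with $l=m-i+l_0$. A minimal subcover by these intervals splits into two disjoint families. One of them has total length at least $n/8$.

Such a family has at most $n'/l_0$ members, so there are at most $e^{2H_2(1/l_0)n'}$ possible families. Fix one, and let $E$ be the set of the points $z$ under consideration for which it has the above properties. Since $T^{n'}$ is injective on cylinders,
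\[
\vol E\le\vol X\sum_{|w|=n'}\sup_{E\cap[w]}\frac1{J_{n'}}\le\vol X\ e^{K_0\gamma(\varepsilon_0n+l_0)}\sum_{|w|=n'}\sup_{E\cap[w]}e^{\phi_{n'}}.
\]
Cut each word at the endpoints of the intervals. Apply \eqref{eq:bdry} on the intervals and \eqref{eq:total} on the gaps. The last sum is then at most $C^{2n'/l_0+1}e^{\eta n'-\gamma\tau n/32}$, with $C$ independent of $l_0$. Choose $l_0$ with $2H_2(1/l_0)+(2\log C)/l_0\le\eta$. Since $K_0\gamma\varepsilon_0\le\eta$ and $\gamma\tau/32=4\eta$, the sum over all families is $O(e^{-\eta n})$. \qed

\subsection{Proof of Theorem \ref{th:run}}\label{app:run}

\paragraph{Reduction to an analytic system.}
Duplicating a loss if necessary, assume that all $p_i<1$. Split $(0,1)$ into intervals of lengths $p_i$. Let $i(t)$ be the index of the interval containing $t$, and let $\vartheta$ map each interval affinely onto $(0,1)$. For uniform $t$, the orbits of
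\[
\mathsf T(t,x):=(\vartheta(t),T_{i(t)}x)
\]
are the runs of \eqref{eq:sgd}. On functions that do not depend on $t$, the transfer operator of $\mathsf T$ is $P$.

Every $\mathsf T$-invariant density is independent of $t$. Indeed, the functions of $x$ and of the first $k$ indices, for varying $k$, are dense in $L^1$, and $k$ applications of the transfer operator make such a function independent of $t$.

Cover $\CM$ by finitely many small analytic coordinate balls. Remove from each the closures of the earlier ones, and place the coordinate images far apart in Euclidean space. Intersect these sets with the pieces of $f_i$ and with their own preimages under the branches of $T_i$. The resulting sets are relatively compact and semianalytic. Cut them by a grid so fine that, near each closed cube, the branch is injective and the set is described by finitely many analytic functions. Finally, split according to the strict signs of these functions.

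Up to a null set, this turns $\mathsf T$ into an analytic system of dimension $d=\dim\CM+1$. Norms and volumes change by bounded factors, and Lipschitz densities on $\CM$ become Lipschitz on each piece.

Both the definition of an expanding run and \eqref{eq:avg} allow us to decrease $\gamma$, so let $e^{-\gamma}\ge\max p_i$. For large $N$, the system $T:=\mathsf T^N$ satisfies \eqref{eq:ratio} with $\gamma N/2$ in place of $\gamma$ and with $\kappa$ independent of $N$. Hence $\varepsilon_0$ is independent of $N$. Also for large $N$,
\begin{equation}\label{eq:blocks}
b(T^jz)=1\quad\Longrightarrow\quad\norm{A_{jN,(j+1)N}^{-1}}>e^{-\gamma N}.
\end{equation}
In statements about $T$ we write $\gamma$ again for its own parameter, and we take $\delta_1\le\delta_0$ from Proposition~\ref{prop:markov}.

\paragraph{Densities at Markov times.}
For $z\in H_m$, let $V_m(z)$ be the pullback of $B(T^mz,\delta_1)$ given by Lemma~\ref{lem:pull} with $B=0$. By \eqref{eq:markov}, it lies in the cylinder of $z$. Its volume is comparable to $1/J_m(z)$, and it lies within $e^{-\gamma m/2}$ of $z$. Distinct preimages of a point lie in distinct cylinders, so their sets $V_m$ are disjoint. Comparing $|\varphi(z)|$ with the mean of $|\varphi|$ on $V_m(z)$, we obtain
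\begin{equation}\label{eq:dens}
\norm{\CL^m(\one_{H_m}|\varphi|)}_\infty\le C\big(\norm\varphi_1+e^{-\gamma m/2}\norm\varphi_{\mathrm{Lip}}\big)\qquad(m\ge0).
\end{equation}
Here $\norm\varphi_{\mathrm{Lip}}$ is the sum of the supremum norm and the Lipschitz constant on $X$.

\paragraph{1 implies 2.}
Let $E$ be the $T$-invariant set where $\limsup_n\frac1n\sum_{j<n}b\circ T^j<\varepsilon_0$. By \eqref{eq:blocks}, countably many such sets, one for each rational rate and each large $N$, cover the expanding runs. By Proposition~\ref{prop:markov} and Borel--Cantelli, the Markov times of almost every point of $E$ have lower density at least $1/2$.

Let $E'\subset E$ be invariant and of positive volume. Put
\[
\varphi:=\frac{\one_{E'}}{\vol E'},\qquad\psi_n:=\frac1n\sum_{m=1}^n\CL^m(\one_{H_m}\varphi).
\]
The function $\psi_n$ vanishes off $E'$, and $\liminf_n\int\psi_n\ge1/2$. Approximate $\varphi$ within $1/8$ in $L^1$ by a Lipschitz function and apply \eqref{eq:dens}. This gives a constant $C_2$, independent of $E'$, with
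\[
\int\min(\psi_n,C_2)\ge\frac14\quad\text{for large }n.
\]
In particular $\vol E'\ge1/(4C_2)$. So $E$ is a finite union of atoms of the $\sigma$-algebra of invariant sets.

Let $E'$ be one of these atoms. Krengel's stochastic ergodic theorem \cite[Section 3.4]{Kre} states that, for a positive contraction of $L^1$ of a finite measure, the Ces\`aro means of an integrable function converge in measure to an invariant integrable function. The means $\frac1n\sum_{m=1}^n\CL^m\varphi$ dominate $\psi_n$, so their limit is nonzero. After normalization it is an invariant density $g$ supported in $E'$, and it is ergodic because $E'$ is an atom.

The points whose orbits eventually stay in $\{g>0\}$ form an invariant set of positive volume. They therefore fill almost all of $E'$. By Birkhoff's theorem $\int bg<\varepsilon_0$, so the smallest exponent of $g$ is at least $\gamma-\Gamma\varepsilon_0>0$. The mean $h$ of the first $N$ images of $g$ under $\mathsf T$ is an ergodic $\mathsf T$-invariant density with $\{g>0\}\subset\{h>0\}$. It is independent of $t$, so it is the stationary density required.

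Birkhoff's theorem gives convergence of the empirical measures from almost every point of $\{h>0\}$. Preimages of null sets are null, so the same holds for almost every run that enters this set.

\paragraph{2 implies 1.}
Fix one of the countably many possible $h$, and take $\gamma>0$ below its smallest exponent. Let $q_N$ be the probability that $\norm{A_{0,N}^{-1}}>e^{-\gamma N}$ when $x_0$ has density $h$. Then $q_N\to0$. By Birkhoff's theorem, $\BE u_{N,\gamma}=q_N$ under this initial law.

For a general initial density, the law of $x_k$ restricted to $\{h>0\}$ has density at most $Kh+\psi$, where $\norm\psi_1\to0$ as $K\to\infty$. For $N\ge k$, the variable $u_{N,\gamma}$ depends only on the run after time $N$. Therefore
\[
\BE\big[u_{N,\gamma};\,h(x_k)>0\big]\le Kq_N+\norm\psi_1.
\]
Fatou's lemma shows that $\liminf_Nu_{N,\gamma}=0$ almost surely on $\{h(x_k)>0\}$. \qed

\subsection{Proof of Theorem \ref{th:law}}\label{app:law}

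Given the past, each block fails to expand with probability at most the essential supremum in \eqref{eq:avg}. By Azuma's inequality, $u_{N,\gamma}$ is almost surely at most that supremum, so almost every run is expanding. Choose $N$ large, with the supremum at most $\varepsilon_0/2$, and let $T=\mathsf T^N$ as above. Let $R_k$ be the set of points with no Markov time in $[1,k]$. Azuma's inequality, \eqref{eq:blocks} and Proposition~\ref{prop:markov} give
\begin{equation}\label{eq:tail}
\vol R_k\le Ce^{-c_0k}
\end{equation}
for some $c_0>0$. Extend functions on $X$ by zero, and put
\[
|\varphi|_s:=\norm\varphi_1+\sup_{0<|\zeta|\le1}|\zeta|^{-s}\norm{\varphi(\cdot+\zeta)-\varphi}_1.
\]
The closed balls of this norm are compact in $L^1(X)$, by the Kolmogorov--Riesz theorem.

\begin{lemma}\label{lem:besov}
There are $s\in(0,1)$ and $c,C>0$ such that $|\CL^n\varphi|_s\le C(\norm\varphi_1+e^{-cn}\norm\varphi_{\mathrm{Lip}})$ for all $n$ and all Lipschitz $\varphi$.
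\end{lemma}

\begin{proof}
We may assume that $\varphi\ge0$ and that $|\zeta|$ is small. Let $c:=\min(\gamma/2,c_0/4)$, and let $\Xi:=\norm\varphi_1+e^{-cn}\norm\varphi_{\mathrm{Lip}}$. Put $\Lambda:=\max(e^\Gamma,\norm{\CL1}_\infty)$, and let $k_0$ be the largest integer with $\Lambda^{k_0}\le|\zeta|^{-1/4}$. For a point $z$, write $n-k$ for its last Markov time in $[0,n]$. Call $z$ \emph{good} if $k\le k_0$ and $\varrho(T^jz)\ge|\zeta|^{1/2}$ for $n-k\le j<n$.

Suppose that $z$ is not good. By concatenation of Markov times, $T^{n-k}z$ belongs to a set $R_k'\subset R_k$, defined as follows. For $k>k_0$ it is $R_k$. For $k\le k_0$ it is the intersection of $R_k$ with $\bigcup_{j<k}T^{-j}\{\varrho<|\zeta|^{1/2}\}$. By \eqref{eq:tube}, this union has volume at most $C\Lambda^k|\zeta|^{1/2}\le C|\zeta|^{1/4}$. Together with \eqref{eq:tail}, this gives in both cases
\[
\vol R_k'\le Ce^{-c_0k/2}|\zeta|^s,\qquad s:=\tfrac18\min(1,c_0/\log\Lambda).
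\]
By \eqref{eq:dens}, the integral of $\varphi$ over the points that are not good is at most
\[
\sum_{k=0}^nCe^{ck}\,\Xi\,\vol R_k'\le C\,\Xi\,|\zeta|^s.
\]

Now let $z$ be good, and pull $T^nz+\zeta$ back along the orbit of $z$. At each time $j$ the resulting point is within $|\zeta|^{3/4}e^{-\gamma(n-j)/2}$ of $T^jz$. For $j\ge n-k$ this follows from the choice of $k_0$, and for $j<n-k$ from Lemma~\ref{lem:pull}. These points lie in the same pieces as the $T^jz$, provided that $|\zeta|^{3/4}<\delta_1$. We thus obtain a preimage $z'$ of $T^nz+\zeta$ in the cylinder of $z$, with
\[
|z-z'|\le|\zeta|^{3/4}e^{-\gamma n/2},\qquad J_n(z')/J_n(z)=1+O(|\zeta|^{3/4}).
\]
Distinct good preimages of a point give distinct $z'$. Comparing the two sums term by term, we find
\[
\int\big(\CL^n\varphi(y)-\CL^n\varphi(y+\zeta)\big)_+\,\rd y\le C\,\Xi\,|\zeta|^s.
\]
The two functions have equal integrals, so the left side is half of their $L^1$ distance.
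\end{proof}

We use the theorem of Lasota, Li and Yorke \cite{LLY}. Suppose that, for a Markov operator, the $L^1$ distance from the iterates of every density to one fixed compact set tends to zero. Then the operator has the structure stated in Theorem~\ref{th:law}, without the rate.

By Lemma~\ref{lem:besov} and approximation by Lipschitz functions, this applies to $\CL$, with a ball of $|\cdot|_s$ as the compact set. Let $\Pi$ be the resulting projection onto the span of the periodic densities. It commutes with $\CL$. The periodic densities lie in the compact set, so $|\Pi\varphi|_s\le C\norm\varphi_1$. The operators $Q_n:=\CL^n(I-\Pi)$ therefore obey the bound of Lemma~\ref{lem:besov}. They satisfy $Q_{n+m}=Q_nQ_m$, are uniformly bounded on $L^1$, and tend to zero in $L^1$ uniformly on balls of $|\cdot|_s$.

Put $s':=s/2$ and $a_n:=\sup\{\norm{Q_n\varphi}_1:|\varphi|_{s'}\le1\}$. Differences of mollifications at the scales $2^{-k}$ decompose such a $\varphi$ on $X$ as $\sum_{k\ge0}\varphi_k$, with
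\[
\norm{\varphi_k}_1\le C2^{-s'k},\qquad\norm{\varphi_k}_{\mathrm{Lip}}\le C2^{(d+1)k}.
\]
So there is an integer $M$ with $|Q_n\varphi_k|_s\le C2^{-s'k}$ for all $n\ge Mk$. Given $\epsilon>0$, uniform convergence provides $t\ge1$ with $\norm{Q_{t+Mk}\varphi_k}_1\le\epsilon2^{-s'k}$ for all $k$. The inequality $|\psi|_{s'}\le C\norm\psi_1^{1/2}|\psi|_s^{1/2}$ then gives $|Q_{t+Mk}\varphi_k|_{s'}\le C\sqrt\epsilon\,2^{-s'k}$. Hence
\[
a_n\le C\sqrt\epsilon\sum_{k:\,t+Mk\le n}2^{-s'k}a_{n-t-Mk}+C\sum_{k:\,t+Mk>n}2^{-s'k},
\]
with $C$ independent of $\epsilon$. Choose $\epsilon$ with $C\sqrt\epsilon\sum_k2^{-s'k/2}\le1/4$. Then choose $\theta_0>0$ with $e^{\theta_0t}\le2$ and $e^{\theta_0M}\le2^{s'/2}$. We obtain
\[
a_ne^{\theta_0n}\le\tfrac12\max_{m<n}a_me^{\theta_0m}+C',
\]
so $a_n=O(e^{-\theta_0n})$.

It remains to return to $P$. Integrating out the first coordinate gives an attracting compact set for $P^N$. The union of its images under $P^j$, $0\le j<N$, is one for $P$. Thus \cite{LLY} provides $h_j$, $e_j$ and $\sigma$. A Lipschitz density $\varphi$ on $\CM$ has finite $|\cdot|_{s'}$ norm in our coordinates, by \eqref{eq:tube}. So $P^{qn}\varphi$ converges exponentially fast when $q$ is a suitable multiple of $N$ and of the periods. Its limit must be $\sum_je_j(\varphi)h_j$. The remaining times follow because $P$ is a contraction of $L^1$. \qed

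\subsection{Proof of Theorem \ref{th:curv}}

The first lemma is the closed measure argument of \cite{BPR}.

\begin{lemma}\label{lem:occ}
Let $U\supset\CZ$ be open and let $\epsilon>0$. Put $O_n:=\#\{k<n:x_k\notin U\}$ and $n_\alpha:=\lceil\alpha^{-2}\rceil$. For all small $\alpha$, we have $\BE[O_{n_\alpha}\mid x_0=x]\le\epsilon n_\alpha$ for almost every $x$.
\end{lemma}

\begin{proof}
Suppose not. Choose violating step sizes $\alpha\to0$ and violating starting points from which no run meets a kink. Let $\nu_\alpha$ be the mean of the laws of $x_0,\dots,x_{n_\alpha-1}$. For smooth $\varphi$, Taylor expansion and telescoping give $\int\langle\grad\varphi,\grad F\rangle\,\rd\nu_\alpha=O(\alpha)$.

Pass to a limit of the laws of $(x,\grad F(x))$ under $\nu_\alpha$. Its first marginal $\nu$ satisfies $\nu(\CM\setminus U)\ge\epsilon$. The conditional mean $V(x)$ of its second component belongs to $\partial F(x)$, because $\partial F$ has closed graph and convex values. Moreover $\operatorname{div}(V\nu)=0$.

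Embed $\CM$ in a Euclidean space. The superposition principle \cite[Theorem 8.2.1]{AGS} gives a random absolutely continuous curve $q$ on $[0,1]$ with $\dot q=V(q)$ almost everywhere and $q(t)\sim\nu$ for all $t$. A tame Lipschitz function satisfies $(F\circ q)'=\langle v,\dot q\rangle$ for all $v\in\partial F(q)$, at almost every time \cite[Theorem 5.8]{DDKL}. Therefore
\[
0=\BE[F(q(1))-F(q(0))]=\int\norm V^2\,\rd\nu.
\]
Thus $\nu(\CZ)=1$, a contradiction.
\end{proof}

Part 2 follows by integrating the bound of the lemma against a stationary density.

\paragraph{Part 1.}
Each branch of $T_i$ is a smooth family of maps in $\alpha$. At $\alpha=0$ it is the identity and has velocity $-\grad f_i$. The Lie derivative of the metric along $\grad f_i$ is $2\Hess f_i$. So, uniformly on the pieces,
\begin{equation}\label{eq:metric}
\norm{DT_i(x)v}^2=\norm v^2-2\alpha\Hess f_i(v,v)+O(\alpha^2)\norm v^2.
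\end{equation}
Inverting this quadratic form gives
\[
\norm{(DT_i(x)^{-1})^*v}^2=\norm v^2+2\alpha\Hess f_i(v,v)+O(\alpha^2)\norm v^2.
\]
Let $U$ be an open neighborhood of $\CZ$ on which the hypothesis holds. For small $\alpha$, the mean over $i$ of the last expression is at most $\exp(-c\alpha+C_3\alpha\one_{x\notin U})\norm v^2$, with $C_3>0$ independent of $\alpha$. Summing over an orthonormal basis at $x_0$, we see that
\[
Y_n:=\norm{A_{0,n}^{-1}}_{\mathrm{HS}}^2\exp(c\alpha n-C_3\alpha O_n)
\]
is a supermartingale with $Y_0=\dim\CM$.

Apply Lemma~\ref{lem:occ} with $\epsilon=c/(8C_3)$, and Azuma's inequality to blocks of length $n_\alpha$. As $N\to\infty$, we have $O_N\le cN/(4C_3)$ with probability tending to one. By Markov's inequality the same is true of $Y_N\le e^{c\alpha N/4}$. Both statements are uniform in almost every starting point. On these two events $\norm{A_{0,N}^{-1}}\le e^{-c\alpha N/4}$, which proves \eqref{eq:avg}.

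\paragraph{Part 3.}
We first show that some $h_j$ is positive almost everywhere on an open set. Use the notation of Section~\ref{app:law}. For $z\in H_m$, let $\mathsf M_m\psi(z)$ be the mean of $\psi$ on $V_m(z)$, and set $\mathsf M_m\psi=0$ off $H_m$. Changing variables to $y=T^mz$ and using the disjointness of the sets $V_m$, we get
\[
\norm{\mathsf M_m\psi}_1\le C\int_X\ \sum_{z\in H_m,\,T^mz=y}\ \int_{V_m(z)}|\psi|\ \rd y\le C\norm\psi_1.
\]
Hence $\mathsf M_m\psi-\one_{H_m}\psi\to0$ in $L^1$, first for Lipschitz $\psi$ and then for all integrable $\psi$.

Put $E_j:=(0,1)\times\{h_j>0\}$, and take for $\psi$ the indicator of the complement of $E_1$. Markov times have lower density at least $1/2$, so $\vol(E_1\cap H_m)\ge\frac14\vol E_1$ for infinitely many $m$. Along these $m$ there are $z_m\in E_1\cap H_m$ with $\mathsf M_m\psi(z_m)\to0$. By bounded distortion, $B(T^mz_m,\delta_1)$ is contained in $E_{\sigma^{mN}(1)}$ up to volume $o(1)$. Pass to a subsequence on which the index is constant and the centers converge. This gives $j$ and a ball in $\CM$ on which $h_j>0$ almost everywhere.

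By compactness of the unit tangent bundle, there are $c_1>0$ and $r_0>0$, below the injectivity radius, with the following property. For each unit vector $v\in T_x\CM$, some $f_i$ is analytic with $\Hess f_i\preceq-c_1I$ on $B(x,2r_0)$ and satisfies $\langle\grad f_i(x),v\rangle\ge c_1$. For such $i$ and small $\alpha$, \eqref{eq:metric} shows that $T_i$ stretches lengths on that ball by at least $1+c_1\alpha/2$. Suppose that $h_j>0$ almost everywhere on $B(x,r')$. Lifting geodesics issued from $T_ix$, we see that $h_{\sigma(j)}>0$ almost everywhere on the ball about $T_ix$ of radius $\min\{r_0,(1+c_1\alpha/2)r'\}$.

Fix a target $x^*\in\CM$. At each step take $v$ opposite to the initial direction of a minimizing geodesic from the current center to $x^*$, or arbitrary if the center is $x^*$. For small $\alpha$, the distance to $x^*$ drops by at least $c_1\alpha/2$ whenever it is at least $r_0/4$. It never increases by more than $O(\alpha)$. So the center eventually stays in $B(x^*,r_0/2)$, while the radius reaches $r_0$.

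Thus $h_{\sigma^n(j)}>0$ almost everywhere on $B(x^*,r_0/2)$ for all large $n$. Since the supports are disjoint, $\sigma(j)=j$. Since $x^*$ is arbitrary, $h_j>0$ almost everywhere, and $r=1$. \qed

\subsection{Proof of Theorem \ref{th:counter}}

\paragraph{The loss.}
Let $\beta:=11/10$ and $z=(u,v,w)$. Put $s(u,v):=u^6\min(1,|v|/u^2)^{10}$, with $s(0,v)=0$, and define
\begin{align*}
\Phi_0&:=\tfrac\beta2|z|^2-s(u,v)|w|,&\Phi_1&:=\tfrac\beta2|z|^2+\beta uv^2,\\
\Phi_2&:=\beta(u-v^2/\beta)^2+\tfrac\beta2(v^2+w^2),&\Phi_3&:=\tfrac\beta2|z|^2+\beta^{-2}wv^2.
\end{align*}
The function $s$ is continuous. It equals $v^{10}/u^{14}$ where $|v|<u^2$, and $u^6$ elsewhere. On both regions its first and second derivatives are $O(|v|)$ for $|v|\le1$.

Let $K_0:=[-\eta,\beta^{-1}+\eta]\times[-\eta,\eta]^2$ and $K_1=K_2=K_3:=[-\eta,\eta]^3$. For small $\eta$, we have $\Hess\Phi_l\succeq\frac{21}{20}I$ almost everywhere on $K_l$ enlarged by $\eta$.

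We place three copies of these four boxes in $\BR^3$. In copy $r\in\mathbb Z/3\mathbb Z$, the variables $u,v,w$ refer to the axes $r,r+1,r+2$. The origins of its boxes are $c_{r,0}=o_r$, the point $c_{r,1}$ at $u=1$, $v=w=0$ relative to $o_r$, and two further points $c_{r,2},c_{r,3}$. We choose them so that the twelve enlarged boxes are disjoint. Put
\[
c'_{r,0}:=o_r,\qquad c'_{r,1}:=c_{r,2},\qquad c'_{r,2}:=c_{r,3},\qquad c'_{r,3}:=o_{r+1},
\]
\[
f_{r,l}(x):=\tfrac12|x|^2-\langle c'_{r,l},x\rangle-\Phi_l(x-c_{r,l}).
\]

Let $\ell$ be the sup-norm distance to the box with indices $(r,l)$. On the enlarged box, define $f$ as the median of $f_{r,l}-C\ell$, $-|x|^2$ and $f_{r,l}+C\ell$. Elsewhere put $f=-|x|^2$. For large $C$ this is continuous, and it equals $f_{r,l}$ on the box itself. Restrict it to a large cube centered at $0$ and identify opposite faces.

The result is Lipschitz and semialgebraic. Since $\ell$ is piecewise affine, $\Hess f\preceq-\frac1{20}I$ almost everywhere. Preimages of null sets under the update are therefore null, and almost every orbit avoids the kinks. Inside a box the update is
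\[
x\mapsto c'_{r,l}+\nabla\Phi_l(x-c_{r,l}).
\]
Near $o_r$ we have $f=f(o_r)-\frac1{20}|z|^2+s|w|$ with $s\le u^6$, so $o_r$ is a strict local maximizer.

\paragraph{One round.}
Write $t=\beta^{-n}$. Say that a point \emph{starts round $n$ at $o_r$} if its coordinates there satisfy
\begin{equation}\label{eq:round}
u=te^{\epsilon},\qquad v=\beta^{-4}u^2e^{\Delta},\qquad|\epsilon|<t^7,\quad|\Delta|<t^{15/2},\quad|w|<t^{13/2}.
\end{equation}
This is a nonempty open condition. We claim that, for all large $n$, such a point starts round $n+1$ at $o_{r+1}$ after $n+3$ steps, provided its orbit avoids the kinks.

The first $n$ steps use
\[
\nabla\Phi_0=\Big(\beta u+\frac{14s|w|}u,\ \ \beta v-\frac{10s|w|}v,\ \ \beta w-s\sign w\Big).
\]
We check by induction on $j\le n$ that, with $s_j=s(u_j,v_j)$,
\[
u_j=\beta^ju\,(1+O(t^8)),\qquad v_j=\beta^jv\,(1+O(t^8)),\qquad|w_j|\le\tfrac32s_j.
\]
The first two relations give $0<v_j<u_j^2$ and $s_j=\beta^{-40-4j}t^6(1+o(1))$. In particular the third holds for $j=0$. For $j<n$ the three relations place the point in the interior of $K_0$. The relative perturbations of $u_{j+1}$ and $v_{j+1}$ are $O(s_j^2/v_j^2)=O(\beta^{-10j}t^8)$, which sum to $O(t^8)$. Finally,
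\[
|w_{j+1}|=\big|\beta|w_j|-s_j\big|\le s_j\le\tfrac32s_{j+1},
\]
because $\beta^{-4}>2/3$. This closes the induction.

After $n$ steps the point lies in the box at $c_{r,1}$, with coordinates
\[
U=\epsilon+O(t^8),\qquad V=\beta^{-4}t\exp\big(2\epsilon+\Delta+O(t^8)\big),\qquad W=O(t^{10}).
\]
The third coordinate has been compressed. The next two steps remove the error $2\epsilon$ from the second coordinate. The map $\nabla\Phi_1$ gives
\[
U_1=\beta(U+V^2),\qquad V_1=\beta V(1+2U),\qquad W_1=\beta W,
\]
so that $U_1-V_1^2/\beta=\beta U(1+O(t^2))$. The map $\nabla\Phi_2$ then gives
\begin{align*}
U_2&=2\beta(U_1-V_1^2/\beta)=O(t^7),\qquad W_2=\beta W_1=O(t^{10}),\\
V_2&=\beta V_1-4V_1(U_1-V_1^2/\beta)=\beta^2V\big(1-2U+O(t^9)\big)=\beta^{-2}t\exp\big(\Delta+O(t^8)\big).
\end{align*}
Finally, $\nabla\Phi_3$ moves the point next to $o_{r+1}$, with
\begin{align*}
V_3&=V_2(\beta+2\beta^{-2}W_2)=(t/\beta)\exp\big(\Delta+O(t^8)\big),\\
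W_3&=\beta W_2+\beta^{-2}V_2^2=\beta^{-4}V_3^2\big(1+O(t^8)\big),\qquad U_3=\beta U_2=O(t^7).
\end{align*}
The local coordinates at $o_{r+1}$ are $(u,v,w)=(V_3,W_3,U_3)$. The new values of $\epsilon$, $\Delta$ and $w$ are thus $O(t^{15/2})$, $O(t^8)$ and $O(t^7)$. For large $n$ they satisfy \eqref{eq:round} with $t/\beta$ in place of $t$, which proves the claim.

\paragraph{Conclusion.}
Almost every point that starts a sufficiently late round goes through all later rounds. Round $n$ lasts $n+3$ steps. Given a neighborhood of the corresponding $o_r$, the number of these steps spent outside it is bounded independently of $n$. The index $r$ cycles through its three values, so the empirical measures converge to $\frac13(\delta_{o_0}+\delta_{o_1}+\delta_{o_2})$. \qed

\end{document}
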